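# The cost of importance sampling in Bayesian estimation of a nonincreasing density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation studies sometimes run a sampler on one data set and reweight its output to treat further data sets. We determine the cost of this device for Dirichlet process mixtures of uniform densities. The true density $f_0$ is smooth on $\mathbb R^+$, with logarithmic derivative between two negative constants, and the base measure has a continuous density bounded below by a multiple of an inverse Gamma density. Put $J=\int (f_0'^2/f_0)^{1/3}$. For two independent samples of size $n$, the logarithm of the number of independent draws needed to recover one posterior from the other is asymptotic to $\kappa Jn^{1/3}\log\log n$, where $\kappa$ is universal. For the best proposal chosen before the new sample is seen, it is asymptotic to $\frac23Jn^{1/3}(4\log n)^{-1/3}\log\log n$. Nevertheless, the recycled estimate of the posterior $L_1$ risk is consistent in ratio for any number of independent draws.

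**Keywords:** Nonparametric Bayesian inference, monotone density, importance sampling, marginal likelihood, Brownian potential.

## 1 Introduction

This paper is about the reuse of posterior draws when estimating a nonincreasing density on $\mathbb R^+$. By Williamson's theorem [14], such densities are the mixtures

$$f_P(x)=\int_0^\infty \theta^{-1}\mathbb I_{(0,\theta)}(x)\,dP(\theta),$$

and the usual prior $\Pi$ takes $P\sim \mathrm{DP}(H,\alpha)$. Khazaei, Rousseau and Balabdaoui [7] studied posterior consistency for this prior and for finite mixtures. Salomond [12] obtained the contraction rate $(\log n/n)^{1/3}$, with a further logarithmic factor on $\mathbb R^+$. Jongbloed et al. [6] studied pointwise rates.

The simulations in [7] require the posterior risk for many samples from $f_0(x)=e^{-x}$. Following Gajda et al. [5], the authors ran their sampler on a single sample $X$. For each further sample $Y$ they reweighted the same draws $P^1,\dots,P^T$, estimating the posterior mean of a functional $\varphi$ by

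$$\hat I_T(\varphi)=\frac{\sum_{i=1}^T\varphi(P^i)w(P^i)}{\sum_{i=1}^T w(P^i)},\qquad w(P)\propto\prod_{j=1}^n\frac{f_P(Y_j)}{f_P(X_j)}.\tag{1.1}$$

In a regular parametric model the two posteriors overlap, and $T$ need not grow with $n$. Here both posteriors concentrate near $f_0$, but that says little about their overlap. We ask how large $T$ must be, whether a better proposal exists, and whether the estimated risk can be trusted.

We work under conditions (A1) and (A2) below, which cover the exponential density and inverse Gamma base measure of [7]. With

$$J=\int_0^\infty (f_0'^2/f_0)^{1/3},\qquad \zeta_n=n^{1/3}\log\log n,\qquad K_n=Jn^{1/3}(4\log n)^{-1/3},$$

the answers for independent draws are as follows.

- Recycling a posterior has a sharp threshold at $\log T=\kappa J\zeta_n$, where $\kappa$ is a universal constant (Theorem 2.3).
- The best proposal that does not depend on $Y$ has a sharp threshold at $\log T=\frac23K_n\log\log n$ (Theorem 2.7). The exponent for a recycled posterior is thus too large by a factor of order $(\log n)^{1/3}$.
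- The estimate (1.1) of the posterior $L_1$ risk is consistent in ratio whatever $T$ is (Theorem 3.1).

Chatterjee and Diaconis [4] showed that the cost of importance sampling is governed by the typical log weight under the target. Agapiou et al. [1] analysed that cost in linear Gaussian problems. To our knowledge it has not been determined for a nonparametric mixture posterior. The bounds on the marginal likelihood in [6, 12] do not suffice, because they give only the order of its leading term, which cancels between the two samples.

We compute the second term. A posterior draw is close to a staircase with about $K_n$ steps, and the displacements of its jumps behave like a curve in a Brownian potential. The ground state energy of such curves was found by Otto, Palmieri and Wagner [11]. Their theorem supplies $\kappa$ and the iterated logarithm.

Section 2 establishes the two thresholds and Section 3 treats the risk. Two longer proofs are deferred to the appendices.

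## 2 Asymptotic properties of the importance weights

Let $X$ and $Y$ be independent samples of size $n$ from $f_0$, with posteriors $\Pi_X$ and $\Pi_Y$. The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\log n$.

### 2.1 Assumptions and remarks on importance sampling

The following conditions are in force throughout.

**(A1)** $f_0$ is positive and twice continuously differentiable on $[0,\infty)$. The function $\rho=-f_0'/f_0$ is bounded and bounded away from zero, and $\rho'$ is bounded.

**(A2)** $H$ has a continuous density $h$ on $(0,\infty)$, with $h(\theta)\ge c\,\theta^{-p}e^{-q/\theta}$ for some $p>1$ and $q>0$.

Under (A2), $f_P>0$ almost surely, so $\Pi$, $\Pi_X$ and $\Pi_Y$ are equivalent.

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions, and set

$$M_m=\max_{\gamma_0=\gamma_m=0}\Big\{\sum_{j=1}^{m-1}B_j(\gamma_j)-\frac12\sum_{j=1}^m(\gamma_j-\gamma_{j-1})^2\Big\}.$$

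Theorem 2 of [11] gives $a_*\in(0,\infty)$ such that, in $L_1$ as $m\to\infty$ along powers of two,

$$\frac{M_m}{m\log m}\to a_*,\qquad \frac{\sum_j(\gamma^*_j-\gamma^*_{j-1})^2}{m\log m}\to\frac{2a_*}3,\tag{2.1}$$

where $\gamma^*$ is the maximiser. We define $\kappa=4^{4/3}a_*/9$. We do not know a closed form for $a_*$.

For a proposal $Q$, define $\hat I_T$ as in (1.1) with $w=d\Pi_Y/dQ$. Importance sampling *succeeds* if $\hat I_T(\varphi_n)-\int\varphi_n\,d\Pi_Y\to0$ in probability for all measurable $\varphi_n$ bounded by one, which may depend on the data. The draws *miss* $\Pi_Y$ if there are sets $A_n$, depending only on the data, such that $\Pi_Y(A_n)\to1$ in probability and the probability that some draw lies in $A_n$ tends to zero. In that case no choice of weights can help.

The next lemma is the argument of [4].

**Lemma 2.1.** *(a) Suppose that $\Pi_Y(\log w>x_n)\to0$ in probability and $\log T-x_n\to\infty$. For independent draws from $Q$, $T^{-1}\sum_i w(P^i)\to1$ in probability and importance sampling succeeds.*

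*(b) Suppose that $\Pi_Y(\log w<x_n)\to0$ in probability and $x_n-\log T\to\infty$. Then draws with marginal law $Q$, independent or not, miss $\Pi_Y$.*

*Proof.* For (a), the average of $\varphi_nw\mathbb I_{\{\log w\le x_n\}}$ has variance at most $e^{x_n}/T$, and the average of $w\mathbb I_{\{\log w>x_n\}}$ has mean $\Pi_Y(\log w>x_n)$. For (b), $Q(\log w\ge x_n)\le e^{-x_n}$. □

### 2.2 Recycling the posterior of another sample

Put $l_X(P)=\sum_i\log(f_P/f_0)(X_i)$ and $l_u=(1-u)l_X+ul_Y$. Define $c_n\asymp\log n$ by $f_0(c_n)=n^{-2}$, and let

$$\epsilon_n=e^{-2(\log n)^{p+2}},\qquad \mathcal G_n=\{P:f_P(c_n)\ge\sqrt{\epsilon_n}\}.$$

**Theorem 2.2.** *Under (A1) and (A2), for every real $u$,*

$$\log\int_{\mathcal G_n}e^{l_u}d\Pi=-\frac J8n^{1/3}(4\log n)^{2/3}+\frac34\kappa J\big(u^2+(1-u)^2\big)^{2/3}\zeta_n+o_P(\zeta_n).$$

*For $0\le u\le1$ the same holds without the restriction to $\mathcal G_n$.*

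The proof is given in Appendix B. The case $u=0$ is a two-term expansion of the marginal likelihood. For $0<u<1$ we obtain the Rényi affinities of the two posteriors:

$$\log\int\Big(\frac{d\Pi_Y}{d\Pi_X}\Big)^ud\Pi_X=\kappa J\chi(u)\zeta_n+o_P(\zeta_n),\qquad \chi(u)=\tfrac34\big\{(u^2+(1-u)^2)^{2/3}-1\big\}.$$

**Theorem 2.3.** *Assume (A1) and (A2), and let $\delta>0$.*

*(i) If $\log T\le(1-\delta)\kappa J\zeta_n$, then draws with marginal law $\Pi_X$ miss $\Pi_Y$.*

*(ii) If $\log T\ge(1+\delta)\kappa J\zeta_n$, then importance sampling with independent draws from $\Pi_X$ succeeds.*

The threshold depends on neither $\alpha$ nor $H$. Part (i) also covers the output of a stationary Markov chain. For the exponential density, $J=3$.

*Proof of Theorem 2.3:* Let $A=(c_n,2c_n]$ and $\beta=\alpha H(A)\ge c(\log n)^{1-p}$. Given the latent variables, the posterior is a Dirichlet process [2]. Hence, under $\Pi_Y$, $P(A)$ is stochastically larger than a $\mathrm{Beta}(\beta,n+\alpha-\beta)$ variable, whose distribution function at $x$ is at most $2\{(n+\alpha)x\}^\beta$. Since $f_P(c_n)\ge P(A)/(2c_n)$,

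$$\Pi_Y(\mathcal G_n)\to1\quad\text{uniformly in the data.}\tag{2.2}$$

Let $\Lambda_n=\log(d\Pi_Y/d\Pi_X)$. Theorem 2.2 at $u=0$, $1$ and $1+z$ gives, for every real $z$,

$$\log\int_{\mathcal G_n}e^{z\Lambda_n}d\Pi_Y=\kappa J\chi(1+z)\zeta_n+o_P(\zeta_n).$$

We have $\chi(1)=0$ and $\chi'(1)=1$. Markov's inequality with small $z$ of each sign, together with (2.2), shows that $\Pi_Y(|\Lambda_n/(\kappa J\zeta_n)-1|>\delta/2)\to0$ in probability. Lemma 2.1 completes the proof. □

### 2.3 Approximation by a Gaussian model

#### 2.3.1 Coordinates

We remove the normalisation by using a gamma process, as in Lo and Weng [10]. Let $\Gamma$ be the random measure whose atoms and weights form a Poisson process of intensity $\alpha h(\theta)\,d\theta\,w^{-1}e^{-w}dw$. Then $P=\Gamma/|\Gamma|$ has law $\Pi$ and is independent of the total mass $|\Gamma|$. Let $\Pi^*$ be the law of $\Gamma$ restricted to $\{1/2\le|\Gamma|\le2\}$, and put

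$$l_X(\Gamma)=\sum_i\log(f_\Gamma/f_0)(X_i)-n(|\Gamma|-1).$$

We have $l_u(\Gamma)=l_u(P)+n(\log|\Gamma|-|\Gamma|+1)$. Replacing $\Pi$ by $\Pi^*$ therefore multiplies the integrals in Theorem 2.2 by a constant in $[cn^{-1/2},1]$. Moreover, $\Pi_X$ is the image of the probability measure $\Pi_X^*\propto e^{l_X}\Pi^*$.

Call an atom *large* if its weight exceeds $n^{-20}$. The number of large atoms is Poisson with mean $O(\log n)$. The total weight $S$ of the other atoms satisfies $\mathbb Ee^{n^{20}S}\le C$, so that

$$\Pr(S>n^{-18})\le Ce^{-n^2}.\tag{2.3}$$

The large atoms generate a step function. An atom at $\theta$, where its level drops from $z$ to $z'$, has weight $\theta(z-z')$. The passage from jumps to levels has Jacobian one, so this atom contributes the factor

$$\alpha h(\theta)e^{-\theta(z-z')}\,\frac{d\theta\,dz}{z-z'}\tag{2.4}$$

to the joint density of locations and levels.

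Let $a_n=n^{-1/2}$, define $b_n$ by $f_0(b_n)=n^{-1/2}$, and call $[a_n,b_n]$ the *bulk*. Extend $f_0$ to the negative axis by setting $\rho=\rho(0)$ there. Put

$$\tau(x)=\int_{a_n}^x(nf_0\rho^2)^{1/3},\qquad\sigma=\tau'/\rho,\qquad L=\tau(b_n)=Jn^{1/3}+O(n^{1/6}).$$

Then $\sigma^2\tau'=nf_0$, and $\log\sigma$ and $\log\tau'$ are Lipschitz. On the bulk, $\sigma$ and $\tau'$ lie in $[cn^{1/6},Cn^{1/3}]$. We regard functions on the bulk as functions of $t=\tau(x)\in[0,L]$, and write $\|\cdot\|$ for the norm of $L_2[0,L]$.

The large atoms $\theta_1<\dots<\theta_{k-1}$ in the bulk define a partition $\mathbf t$ of $[0,L]$, with $t_0=0$, $t_j=\tau(\theta_j)$ and $t_k=L$. Its $j$th cell has length $\Delta_j$, midpoint $m_j$ and level $z_j$. Put $y_j=\tau(f_0^{-1}(z_j))$, which increases with $j$. On the $j$th cell define

$$g(t)=t-y_j,\qquad S_{\mathbf t}(t)=t-m_j,\qquad v(t)=v_j=m_j-y_j.$$

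Thus $g=S_{\mathbf t}+v$, and the two terms are orthogonal.

#### 2.3.2 Expansion of the likelihood

Write $\|\phi\|_{BV}$ for the total variation of $\phi$ plus twice its supremum norm. The following bound is an elementary version of the taut string estimates of Lifshits and Setterqvist [9].

**Lemma 2.4.** *Let $W$ be a standard Brownian motion and $\ell,\delta>0$. There is a random variable $\Xi$, with $\mathbb E\Xi^2\le C(1+\ell/\delta^2)$, such that for all $\phi$ of bounded variation on $[0,\ell]$,*

$$\Big|\int_0^\ell\phi\,dW\Big|\le2\delta\|\phi\|_{BV}+\Xi\Big(\int_0^\ell\phi^2\Big)^{1/2}.$$

*Proof.* Interpolate $W$ linearly between the successive times at which it has moved by $\delta$. The interpolant $\tilde W$ stays within $2\delta$ of $W$. The expected number of pieces meeting $[0,\ell]$ is at most $C(1+\ell/\delta^2)$. Each piece adds $\delta^2/(\text{its duration})$ to $\int\tilde W'^2$, and the mean of this quantity is a finite absolute constant. Take $\Xi^2=\int_0^\ell\tilde W'^2$ and use Wald's identity. The inequality follows by integrating by parts against $W-\tilde W$ and applying the Cauchy–Schwarz inequality against $\tilde W$. □

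With probability tending to one, both samples lie in $R=[n^{-2},c_n]$. On $R$ put $r=\log(f_\Gamma/f_0+\epsilon_n)$. Define $\tilde l_X(\Gamma)=\sum_ir(X_i)-n(|\Gamma|-1)$, and define $\tilde l_Y$ and $\tilde l_u$ accordingly. Then $l_u\le\tilde l_u$ for $u\in[0,1]$, and $l_u=\tilde l_u+o(1)$ on $\mathcal G_n$ for every fixed $u$.

With $\psi(r)=e^r-1-r$, set

$$\mathcal D(\Gamma)=n\int_R\psi(r)f_0+n\int_{\mathbb R^+\setminus R}f_\Gamma,\qquad\mathcal F_n=\{\Gamma:\mathcal D\le n^{0.35},\ S\le n^{-18}\}.$$

Let $\mathcal D_e\ge0$ be the part of $\mathcal D$ coming from outside the bulk.

**Lemma 2.5.** *Fix $u$ and put $s=(u^2+(1-u)^2)^{1/2}$. On an enlarged probability space there is a standard Brownian motion $W$ for which the following hold, uniformly over $1/2\le|\Gamma|\le2$.*

*(i) $\tilde l_u\le-\mathcal D/2+O_P(n^{0.34})$.*

*(ii) Let $\Gamma\in\mathcal F_n$. On the bulk, $|r|\le Cn^{-0.05}$ and $\sigma r=g\{1+O(n^{-0.05})\}+O(n^{-16})$. Outside the bulk, $f_\Gamma$ has mass $O(n^{-1/2})$. Furthermore,*

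$$\mathcal D=\tfrac12\|g\|^2+\mathcal D_e+O(n^{0.3}),\qquad\tilde l_u=s\int_0^Lg\,dW-\mathcal D+O_P(n^{0.32}).$$

*(iii) Let $u=1$, $\eta>0$ and $\omega=(4\log n)^{1/3}$. Suppose that $\Gamma_1$ and $\Gamma_2$ both have $S\le n^{-18}$, and that $f_{\Gamma_1}=f_{\Gamma_2}$ outside an interval $I\subset[\eta,1/\eta]$. If the length of $\tau(I)$, and $|g_1|$ and $|g_2|$ on $\tau(I)$, are at most $5\omega$, then*

$$l_Y(\Gamma_2)-l_Y(\Gamma_1)=\int_{\tau(I)}(g_2-g_1)\,dW-\frac12\int_{\tau(I)}(g_2^2-g_1^2)+o_P(1).$$

*Proof.* Let $F_n$ be the empirical distribution function of $X$. Direct computation gives

$$\tilde l_X=\nu(r)-\mathcal D+o(1),\qquad\nu(r)=n\int_Rr\,d(F_n-F_0).$$

By the theorem of Komlós, Major and Tusnády [8], there is a Brownian motion $B$ such that

$$\sup_x\big|n(F_n-F_0)-\sqrt n\{B(F_0)-F_0B(1)\}\big|=O_P(\log n).\tag{2.5}$$

We make this construction independently for the two samples.

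*Part (i).* The function $f_\Gamma+\epsilon_nf_0$ is monotone and $f_\Gamma(x)\le2/x$, so $\|r\|_{BV}=\tilde O(1)$. As $\psi(r)\ge cr^2/(1+|r|)$, we get $n\int_Rr^2f_0=\tilde O(\mathcal D)$. Apply Lemma 2.4 to $B$ with $\ell=1$ and $\delta=n^{-1/6}$. This gives $|\nu(r)|=\tilde O_P(n^{1/3}+n^{1/6}\mathcal D^{1/2})$, and (i) follows.

*Part (ii).* Let $x$ be in the bulk and put $e=\min(|r(x)|,1)$. By monotonicity, $|r|\ge e/2$ on an adjacent interval of $F_0$-mass at least $ce\,n^{-1/2}$. This interval lies to the left of $x$ if $r(x)>0$, and to the right otherwise. Hence $e^3n^{1/2}\le C\mathcal D$, which bounds $r$.

The small atoms and $\epsilon_n$ change $r$ by $O(n^{-17})$ on the bulk. If $z=f_0(x^*)$ and $y=\tau(x^*)$, then

$$\frac{\partial}{\partial y}\Big\{\sigma(x)\log\frac z{f_0(x)}\Big\}=-\frac{\sigma(x)}{\sigma(x^*)}=-1+O(|x-x^*|),\qquad|x-x^*|\le C\Big|\log\frac z{f_0(x)}\Big|.\tag{2.6}$$

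Integrating from $y=t$ compares $\sigma r$ with $g$. The formula for $\mathcal D$ follows from $\|\sigma r\|^2=n\int_{a_n}^{b_n}r^2f_0$. The bound on the outer mass follows from $e^r\le2\psi(r)+2$.

The complement of the bulk has $F_0$-mass $O(n^{-1/2})$, so it contributes $\tilde O_P(n^{1/4})$ to $\nu(r)$. On the bulk, the term $B(1)$ in (2.5) contributes $O_P(\|\sigma r\|)=O_P(n^{0.175})$. Since $\sigma^2\tau'=nf_0$, the formula

$$W_X(\tau(x))=\sqrt n\int_{a_n}^x\sigma^{-1}dB(F_0)$$

defines a standard Brownian motion, and $\nu(r)=\int\sigma r\,dW_X+O_P(n^{0.3})$.

Now $\|\sigma r-g\|=O(n^{0.125})$ and $\|\sigma r\|_{BV}=\tilde O(L)$. Also $|g|\le n^{0.29}$ and the $y_j$ increase, so $\|g\|_{BV}\le CL$. Lemma 2.4 with $\delta=n^{-0.02}$ allows us to replace $\sigma r$ by $g$, with error $O_P(n^{0.32})$. Finally, take $W=\{(1-u)W_X+uW_Y\}/s$, extended to $\mathbb R$ by independent increments.

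*Part (iii).* Repeat the computation on $I$. There $\|r\|_{BV}=\tilde O(n^{-1/3})$, and $I$ has $F_0$-mass $\tilde O(n^{-1/3})$. The error in (2.5), the term $B(1)$ and the cubic term of $\psi$ therefore contribute $o_P(1)$. Within a cell, the $t$-derivative of $\sigma(x)\log(z_j/f_0(x))$ is $1+O(|r|)$. Together with (2.6), this gives $\|\sigma r-g\|_{BV}=\tilde O(n^{-1/3})$ on $\tau(I)$. The oscillation of $W$ on such intervals is uniformly $\tilde O_P(1)$, and the claim follows. □

#### 2.3.3 A variational problem

By (2.4), a jump costs about $\lambda=\frac13\log n=\omega^3/12$ in log prior mass. For a partition $\mathbf t$ with $k$ cells put

$$N(\mathbf t)=\int_0^LS_{\mathbf t}\,dW,\qquad\mathcal E(\mathbf t)=\sum_j\phi(\Delta_j),\qquad\phi(\Delta)=\frac{(\Delta-\omega)^2(\Delta+2\omega)}{24}.$$

Since $\frac12\|S_{\mathbf t}\|^2=\sum_j\Delta_j^3/24$, we have the identity

$$\lambda k+\tfrac12\|S_{\mathbf t}\|^2=\omega^2L/8+\mathcal E(\mathbf t).\tag{2.7}$$

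Thus $\omega$ is the preferred length of a cell.

**Proposition 2.6.** *For every $s>0$,*

$$M(s):=\sup_{\mathbf t}\{sN(\mathbf t)-\mathcal E(\mathbf t)\}=\tfrac34\kappa Js^{4/3}\zeta_n+o_P(\zeta_n).$$

*The same expansion is attained by a partition satisfying $\Delta_j\ge\omega/2$, $\sum_j\Delta_j^3\le C\omega^2L$ and $\sum_{j\ge1}1/t_j\le C\omega^{-1}\log\omega$. Its cells have length at most $2\omega$, except in $[0,L/\omega^3]$, where they have length at most $L^{1/4}$.*

The proof is given in Appendix A. Define

$$\mathcal U(\Gamma)=\mathcal E(\mathbf t)+\tfrac12\|v\|^2+\mathcal D_e,\qquad\mathcal T=\{\Gamma\in\mathcal F_n:\mathcal U\le C_2\zeta_n\}.$$

Appendix B also shows that for every $C_1$ there is $C_2$ such that, with probability tending to one,

$$\Pi_X^*(\mathcal T^c)\le e^{-C_1\zeta_n}.\tag{2.8}$$

### 2.4 Proposals chosen before the sample

**Theorem 2.7.** *Assume (A1) and (A2), and let $\delta>0$.*

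*(i) If $\log T\le(\frac23-\delta)K_n\log\log n$, then any random $P^1,\dots,P^T$ that are jointly independent of $Y$ miss $\Pi_Y$.*

*(ii) There are proposals $Q_n$, depending only on $n$, $\delta$, $f_0$ and the prior, such that importance sampling with independent draws from $Q_n$ succeeds whenever $\log T\ge(\frac23+\delta)K_n\log\log n$.*

Part (i) applies to any library of densities prepared in advance, including one pooled from many pilot samples. Part (ii) is an existence statement, and we do not claim that $Q_n$ is easy to simulate.

The constant has a simple origin. Each jump sits near a local maximum of a Brownian motion with drift, as in the split point problem of Banerjee and McKeague [3]. The posterior locates it to within about $\omega^{-2}$, so each jump multiplies the cost by $\omega^2\asymp(\log n)^{2/3}$.

*Proof of Theorem 2.7:* Put $K=L/\omega$, so that the threshold is asymptotic to $2K\log\omega$. Fix a small $\epsilon>0$ and take $u=1$ in Lemma 2.5. Since $\log n\asymp\omega^3$, a union bound shows that with probability tending to one, throughout $[-1,L+1]$,

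$$\operatorname{osc}W\le C\omega^{-3/2}\text{ on intervals of length }\omega^{-6},\qquad\operatorname{osc}W\le C\omega^{3/2}\text{ on unit intervals.}\tag{2.9}$$

*Step 1: local structure of a posterior draw.* On $\mathcal T$ we have

$$\sum_j(\Delta_j-\omega)^2\le CK\log\omega,\qquad\sum_j\Delta_jv_j^2\le CL\log\omega.$$

By (2.7), $k\le2K$, and the first inequality then gives $k\sim K$. All but $O(K/\log\omega)$ cells satisfy $|\Delta_j-\omega|\le\log\omega$ and $|v_j|\le\log\omega$. Call $j$ *regular* if cells $j-1$, $j$ and $j+1$ satisfy these two bounds and lie in $\tau([\eta,1/\eta])$. For small $\eta$, at least $(1-\epsilon)K$ indices are regular.

Call a point $t$ *marked* if

$$W(t+d)-W(t)\le\omega^{-1+\epsilon}+|d|\log^2\omega\qquad\text{for all }|d|\le1.$$

We claim that, with $\Pi_Y^*$-probability $1-o_P(1)$, all but $o(K)$ regular indices satisfy

$$t_j\text{ is marked}\qquad\text{and}\qquad|v_j|\le2\omega^{-1/2+\epsilon}.\tag{2.10}$$

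Condition on the small atoms, on the large atoms outside the bulk, on $k$, and on all but one of the coordinates $t_j,y_j$. For a regular $j$ and $\Gamma\in\mathcal T$, the moves considered below change the prior density (2.4) by a bounded factor. They stay in the support of $\Pi^*$, because $|\Gamma|=1+o(1)$ and the jumps concerned remain of order $\omega n^{-1/3}$.

By Lemma 2.5(iii), moving $t_j$ to $t_j+d$, with $|d|\le2$, changes $l_Y$ by

$$(y_{j+1}-y_j)\Big\{W(t_j+d)-W(t_j)-\int_{t_j}^{t_j+d}\Big(t-\frac{y_j+y_{j+1}}2\Big)dt\Big\}+o_P(1).$$

Here $y_{j+1}-y_j\sim\omega$, and the integrand is $O(\log\omega)$. If $t_j$ is not marked, (2.9) shows that this change exceeds $\omega^\epsilon/2$ on an interval of values of $d$ of length $\omega^{-6}$. The conditional density at such a $t_j$ is therefore at most $C\omega^6e^{-\omega^\epsilon/2}$. The values of $t_j$ that make $j$ regular have measure $O(\log\omega)$. Integrating, and summing over $j\le2K$, shows that the expected number of unmarked regular indices on $\mathcal T$ is $o(K)$.

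Next put $\hat v_j=\{W(t_j)-W(t_{j-1})\}/\Delta_j$. As a function of $v_j$, $l_Y$ equals a constant minus $\Delta_j(v_j-\hat v_j)^2/2$, up to $o_P(1)$. Suppose that $|\hat v_j|\le\omega^{-1/2+\epsilon}$ and $|v_j|>2\omega^{-1/2+\epsilon}$. Moving $v_j$ to within $1/\omega$ of $\hat v_j$ then gains at least $c\omega^{2\epsilon}$. As before, such indices number $o(K)$ in expectation.

Finally, a regular cell with $|\hat v_j|>\omega^{-1/2+\epsilon}$ lies in an interval $[i\omega,(i+3)\omega]$ on which $W$ oscillates by more than $\omega^{1/2+\epsilon}/2$. There are $o_P(K)$ such intervals, and each contains at most six regular cells. With (2.8), this proves the claim.

*Step 2: proof of (i).* Consider the $\lceil2K\rceil$ heaviest atoms of $P$ in the bulk. Let $A_n$ be the set of $P$ for which the $\tau$-images of these atoms include at least $(1-2\epsilon)K$ marked points, pairwise more than $2$ apart. By Step 1, $\Pi_Y(A_n)\to1$ in probability.

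With $\Phi$ the normal distribution function and $a,b>0$,

$$\Pr\big(W(d)\le a+bd\text{ for }0\le d\le1\big)=\Phi(a+b)-e^{-2ab}\Phi(b-a)\le a(1+2b).$$

Applying this on both sides shows that a fixed point is marked with probability at most $\omega^{-2+3\epsilon}$. These events are independent for points more than $2$ apart. Hence, for each fixed $P$,

$$\Pr(P\in A_n)\le2^{2K+1}\omega^{-(2-3\epsilon)(1-2\epsilon)K}.$$

For small $\epsilon$, a union bound shows that the probability that some draw lies in $A_n$ tends to zero.

The process $W$ is a function of $Y$ and of an auxiliary variable independent of $Y$ and the draws. By Fubini's theorem we can fix that variable without increasing $\mathbb E\Pi_Y(A_n^c)+\Pr(\text{some draw lies in }A_n)$. The set $A_n$ then depends only on $Y$.

*Step 3: proof of (ii).* Call $j<k$ *good* if cells $i=j,j+1$ both satisfy $|\Delta_i-\omega|\le\log\omega$ and $|v_i|\le2\omega^{-1/2+\epsilon}$. Let $\mathcal T'$ be the set of $\Gamma\in\mathcal T\cap\mathcal G_n$ for which at most $3\epsilon K$ indices are not good. This set does not depend on the data. By Step 1 and (2.2), $\Pi_Y^*(\mathcal T')\to1$ in probability.

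Divide $\mathcal T'$ into classes by recording:

- the values of $k$ and $\lfloor\mathcal D\rfloor$, and the set of good indices;
- for good $j$, the pair $(t_j,y_j)$ rounded down to grids of mesh $\omega^{-2}$ and $\omega^{-1/2}$ respectively;
- for other $j$, the pair $(t_j,y_j)$ rounded down to the grid of mesh $\omega^{-6}$.

The first item has $e^{O(K)}$ values. Reading from left to right, a good index offers at most $C\omega^{2+\epsilon}\log\omega$ choices. At the other indices, the increments of the recorded values have absolute sum $O(L)$. They are specified by at most $6\epsilon K$ integers with absolute sum $O(L\omega^6)$, which gives at most $e^{C\epsilon K\log\omega}$ choices. The number $\mathcal N$ of classes thus satisfies

$$\log\mathcal N\le(2+C\epsilon)K\log\omega.$$

Let $\Gamma$ and $\Gamma'$ be in the same class. Use Lemma 2.5(ii), changing first the levels and then the locations. Up to $O_P(n^{0.32})$, $|l_Y(\Gamma)-l_Y(\Gamma')|$ is at most

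$$\sum_{j\le k}|y_j-y_j'|\,|W(t_j)-W(t_{j-1})|+\sum_{j<k}(y'_{j+1}-y'_j)\,|W(t_j)-W(t'_j)|.$$

Since $y_k'-y_1'\le2L$, (2.9) shows that the indices which are not good contribute $o(K)$.

Each interval $[i\omega,(i+1)\omega]$ contains $t_j$ for at most three good $j$. Each of these contributes at most $\omega^{-1/2}O_i+2\omega O_i'$. Here $O_i$ is the oscillation of $W$ on $[(i-2)\omega,(i+2)\omega]$, and $O_i'$ is its largest oscillation on subintervals of length $\omega^{-2}$. We have $\mathbb EO_i\le C\sqrt\omega$ and $\mathbb EO_i'\le C\omega^{-1}\sqrt{\log\omega}$. Hence $l_Y$ varies by $O_P(K\sqrt{\log\omega})$ on a class, uniformly over the classes.

Let $Q^*$ give weight $1/2$ to normalised $\Pi^*$. Let it spread the remaining weight equally over $\Pi^*(\cdot\mid\mathcal C)$, where $\mathcal C$ runs through the classes of positive mass. With probability tending to one,

$$\log\frac{d\Pi_Y^*}{dQ^*}\le x_n:=\log(2\mathcal N)+\epsilon K\log\omega\qquad\text{almost everywhere on }\mathcal T'.$$

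Let $Q_n$ be the image of $Q^*$ under normalisation. Then $\Pi_Y(A)\le e^{x_n}Q_n(A)+o_P(1)$ uniformly in $A$. Take $A=\{\log(d\Pi_Y/dQ_n)>x_n+K\}$, whose $Q_n$-mass is at most $e^{-x_n-K}$. For small $\epsilon$, Lemma 2.1(a) gives (ii). □

## 3 Consequences for simulation studies

The functional actually estimated in [7] is $d(P)=\int|f_P-f_0|$. For this functional, the failure described in Theorem 2.3(i) does no harm to first order. Put

$$e_n=\frac14\Big(\frac{4\log n}n\Big)^{1/3}\int_0^\infty(f_0|f_0'|)^{1/3}.$$

**Theorem 3.1.** *Assume (A1) and (A2). For any sequence $T=T_n\ge1$ and independent draws from $\Pi_X$, both $\hat I_T(d)/e_n$ and $\int d\,d\Pi_Y/e_n$ tend to one in probability.*

The reason is that almost all draws have nearly the same loss, so the weights do not matter. Plausible risk estimates are therefore no evidence that the reweighted draws represent the new posterior. The theorems are asymptotic, and we make no numerical claim for the sample sizes used in [7].

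*Proof of Theorem 3.1:* Let $\Gamma\in\mathcal T$. Lemma 2.5(ii) and $\sigma^2\tau'=nf_0$ give

$$\int|f_\Gamma-f_0|=\frac{1+o(1)}n\int_0^L|g|\sigma\,dt+O(n^{-1/2}).$$

We have $\|\sigma\|^2\le n$, so $\int|v|\sigma\le C\sqrt{n\zeta_n}=o(\omega n^{2/3})$.

The bound on $\mathcal E$ gives $\Delta_j\le n^{0.12}$. Hence $\sigma$ is constant on each cell up to a factor $1+o(1)$, and

$$\int_{\text{cell }j}|S_{\mathbf t}|\sigma=(1+o(1))\frac{\Delta_j}4\int_{\text{cell }j}\sigma.$$

By the Cauchy–Schwarz inequality,

$$\sum_j|\Delta_j-\omega|\int_{\text{cell }j}\sigma\le(24n\mathcal E)^{1/2}=o(\omega n^{2/3}).$$

Since $\int_0^L\sigma\,dt\sim n^{2/3}\int(f_0|f_0'|)^{1/3}$, we obtain $\int|f_\Gamma-f_0|\sim e_n$.

The function $S_{\mathbf t}$ has mean zero on each cell, so the same computation without absolute values gives $|\Gamma|-1=o(e_n)$. Thus $d(P)\sim e_n$ uniformly on $\mathcal T$.

Fix $\delta>0$ and let $A=\{|d/e_n-1|>\delta\}$. By (2.8), for every $C_1$, both $\Pi_X(A)$ and $\Pi_Y(A)$ are at most $e^{-C_1\zeta_n}$ with probability tending to one. As $d\le2$, this proves the claim for $\int d\,d\Pi_Y$.

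For $\hat I_T(d)$, we may pass to subsequences and consider two cases. If $\log T\le2\kappa J\zeta_n$, then with probability tending to one no draw lies in $A$. Otherwise $T^{-1}\sum_iw(P^i)\to1$, by Lemma 2.1(a) and the proof of Theorem 2.3. The average $T^{-1}\sum_iw(P^i)\mathbb I_A(P^i)$ has conditional mean $\Pi_Y(A)=o_P(e_n)$. In both cases $|\hat I_T(d)/e_n-1|\le\delta+o_P(1)$. □

## A Proof of Proposition 2.6

Put $\mu=4^{1/3}a_*s^{4/3}$. We must show that $M(s)\sim\mu L\log\omega$ in probability. We use three facts.

First, the Sudakov–Fernique inequality holds with a common drift [13]. If two Gaussian vectors have the same mean, and the increments of the first have smaller variances, then its expected maximum is smaller. This extends to the continuous processes below through finite index sets.

Second, by Brownian scaling,

$$\max_\gamma\Big\{A\sum_jB_j(\gamma_j)-\frac D2\sum_j(\gamma_j-\gamma_{j-1})^2\Big\}\overset d=A^{4/3}D^{-1/3}M_m,\tag{A.1}$$

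and the maximiser is rescaled by $(A/D)^{2/3}$.

Third, $\mathbb EM_m$ is nonnegative and superadditive in $m$, by concatenation. Comparing $m$ with a power of two of order $m\log m$, (2.1) gives $\mathbb EM_m\le(a_*+o(1))m\log m$ along all integers.

For a cell $I=[x,x']$ write

$$N(I)=\int_I\Big\{\frac{W(x)+W(x')}2-W(t)\Big\}dt.$$

Then $N(\mathbf t)=\sum_IN(I)$ and $|N(I)|\le|I|\operatorname{osc}_IW$. A *chain* is a sequence of consecutive cells, and we define $N$, $\mathcal E$ and the sawtooth function for chains as for partitions.

**Upper bound.** Cut the line into blocks of length $\omega^2$. For a block endpoint $z$ put

$$G=\sup_{d\ge\omega}\ \frac{\sqrt\omega}d\sup_{|t-z|\le d}|W(t)-W(z)|.$$

Its law does not depend on $\omega$, and it has all moments. If $I$ contains $z$, then $|N(I)|\le2|I|\max(|I|,\omega)G/\sqrt\omega$. Since $\phi(\Delta)\ge\Delta^3/96$ for $\Delta>2\omega$,

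$$sN(I)-\phi(|I|)\le C(\omega^{3/2}G+G^3).$$

The cells that straddle block endpoints therefore contribute at most $O_P(L\omega^{-1/2})$.

The remaining cells form a chain in each block. Let $V$ be the supremum of $sN-\mathcal E$ over all chains in a block, including the empty chain. These variables are independent and identically distributed, and $0\le V\le s\omega^2\operatorname{osc}W$. By Chebyshev's inequality it suffices to prove

$$\mathbb EV\le(\mu+o(1))\omega^2\log\omega.$$

Let $O$ be the largest oscillation of $W$ on subintervals of the block of length $\omega$. The event $\{O>\omega^{0.6}\}$ has probability at most $C\omega e^{-c\omega^{0.2}}$, and contributes $o(1)$ to $\mathbb EV$. Outside this event,

$$|N|\le O\sum_j(\Delta_j+\Delta_j^2/\omega)\le\omega^{0.6}(3\omega^2+96\mathcal E/\omega^2).$$

A chain of positive value then has $\mathcal E\le C\omega^{2.6}$. Hence $|\Delta_j-\omega|\le\eta\omega$ for all $j$, with $\eta=C\omega^{-0.2}$.

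For such chains, rounding the two endpoints inwards to integers changes $N$ by $O(\omega\sqrt{\log\omega})$ in mean, uniformly, and changes $\mathcal E$ by $O(\omega^{1.8})$. We may therefore assume integer endpoints, after doubling $\eta$.

There are $O(\omega^5)$ choices for the endpoints and the number $m\le(1+o(1))\omega$ of cells. Each $N$ has variance $O(\omega^4)$. By Gaussian concentration, maximising over these choices adds only $O(\omega^2\sqrt{\log\omega})$ to the expected supremum.

Fix one choice, and write $t_j=t_0+j(t_m-t_0)/m+\gamma_j$. Then

$$\mathcal E\ge(1-\eta)\frac\omega8\sum_j(\gamma_j-\gamma_{j-1})^2.$$

For two such chains put $d_j=|\gamma_j-\gamma_j'|$ and $\bar\omega=(1+\eta)\omega$. The points lying in cells of different indices have measure at most $\sum_jd_j$, and there $|S_{\mathbf t}-S_{\mathbf t'}|\le\bar\omega$. On the intersection of the two $j$th cells, the difference is at most $(d_{j-1}+d_j)/2$. Consequently,

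$$\|S_{\mathbf t}-S_{\mathbf t'}\|^2\le\bar\omega^2\sum_jd_j+\bar\omega\sum_jd_j^2.$$

Let the $\xi_j$ be independent standard normal variables, independent of the $B_j$. By the comparison inequality, the expected supremum is at most

$$\mathbb E\sup_\gamma\Big\{s\bar\omega\sum_jB_j(\gamma_j)+s\sqrt{\bar\omega}\sum_j\xi_j\gamma_j-(1-\eta)\frac\omega8\sum_j(\gamma_j-\gamma_{j-1})^2\Big\}.$$

Assign a fraction $\epsilon$ of the quadratic term to the linear term. Summing by parts and completing squares bounds their joint contribution by $Cm^2/\epsilon=O(\omega^2/\epsilon)$. By (A.1), the rest is at most $\{(1-\epsilon)^{-1/3}\mu+o(1)\}\omega^2\log\omega$. Letting $\epsilon\to0$ gives the upper bound.

**Lower bound.** Let $m$ be the largest power of two below $\omega/\log\omega$. Consider the chains $t_j=j\omega+\gamma_j$, with $\gamma_0=\gamma_m=0$ and

$$\sum_j(\gamma_j-\gamma_{j-1})^2\le a_*(4s)^{4/3}m\log m.\tag{A.2}$$

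They satisfy $|\gamma_j|\le\eta\omega$, where now $\eta=C(\log\omega)^{-1/2}$.

For two such chains, the intervals between $t_j$ and $t_j'$ are disjoint. On these intervals $|S_{\mathbf t}-S_{\mathbf t'}|\ge(1-2\eta)\omega$. Hence

$$\|S_{\mathbf t}-S_{\mathbf t'}\|^2\ge(1-2\eta)^2\omega^2\sum_jd_j,\qquad\mathcal E\le(1+\eta)\frac\omega8\sum_j(\gamma_j-\gamma_{j-1})^2.$$

Compare with (A.1) for $A=s(1-2\eta)\omega$ and $D=(1+\eta)\omega/4$. By (2.1), its maximiser satisfies (A.2) with probability tending to one. The restricted maximum is nonnegative, so Fatou's lemma shows that the best of our chains has expected value at least $(\mu-o(1))m\omega\log\omega$.

We now assemble a partition. Start with $t_j=L^{1/4}j^{3/4}$ for $j\le L/\omega^4$. These cells lie in $[0,L/\omega^3]$, and their lengths are between $\frac34(L/j)^{1/4}$ and $(L/j)^{1/4}$. Over them, $\sum\phi(\Delta_j)$, $\sum\Delta_j^3$ and $\sum L/t_j$ are $O(L/\omega)$, and $N=O_P(\sqrt L)$.

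Continue with consecutive blocks of length $m\omega$, using the best chain in each. Stop when the remaining length is between $m\omega$ and $2m\omega$, and fill it with equal cells of length in $[\omega,2\omega]$. This last part contributes $\tilde O_P(1)$.

The block values are independent, with variance $\tilde O(1)$. Chebyshev's inequality gives a total value of at least $(\mu-o_P(1))L\log\omega$. The stated bounds on the partition follow from the construction. □

## B Proof of Theorem 2.2

We work with $\Pi^*$, and put $s=(u^2+(1-u)^2)^{1/2}$. Note that $\omega^2L/8$ agrees with $\frac J8n^{1/3}(4\log n)^{2/3}$ up to $o(n^{1/3})$.

**Upper bound.** By Lemma 2.5(i) and (2.3), with probability tending to one the integral of $e^{\tilde l_u}$ over $\mathcal F_n^c$ is at most $e^{-n^{0.34}}$. This is negligible.

On $\mathcal F_n$ we have $\|v\|_{BV}\le CL$. Lemma 2.4 with $\delta=1$ gives $\int v\,dW=O_P(L+\sqrt L\|v\|)$. By Lemma 2.5(ii) and (2.7),

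$$\tilde l_u=\lambda k-\omega^2L/8+sN(\mathbf t)-\mathcal U+O_P(L+\sqrt L\|v\|).$$

Identity (2.7) also gives $k\le\mathcal E/\lambda+3L/(2\omega)$. Hence, for each fixed $\epsilon\in(0,1)$,

$$\tilde l_u\le(\lambda-\log\log n)k-\omega^2L/8+sN(\mathbf t)-(1-\epsilon)\mathcal U+O_P(L).$$

Under the prior, $k-1$ is at most a Poisson variable of mean $O(\log n)$. Therefore $\int e^{(\lambda-\log\log n)k}d\Pi^*\le e^{CL}$. For every $A\subset\mathcal F_n$ we obtain

$$\log\int_Ae^{\tilde l_u}d\Pi^*\le-\omega^2L/8+\sup_A\{sN(\mathbf t)-(1-\epsilon)\mathcal U\}+O_P(L).\tag{B.1}$$

The supremum is at most $(1-\epsilon)M(s/(1-\epsilon))$. Apply Proposition 2.6 and let $\epsilon\to0$. The relations between $l_u$ and $\tilde l_u$ in Section 2.3.2 give both upper bounds of the theorem.

**Lower bound.** Let $\mathbf t^*$ be the partition of Proposition 2.6, with $k\le2L/\omega$ cells of lengths $\Delta_j$ and midpoints $m_j$. Put $x_i=b_n+in^{-1/6}$, and let $i_n=\tilde O(n^{1/6})$ be the first index with $x_{i_n}>c_n$. Let $\mathcal W$ be the set of $\Gamma$ with $S\le n^{-18}$ whose large atoms are exactly as follows:

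- There are $k-1$ atoms in the bulk, with $|t_j-t_j^*|\le\omega^{-4}$. The $k$ levels satisfy $|y_j-m_j|\le\omega^{-4}$.
- There is one atom in each interval $[x_i,x_i+1/n]$, for $0\le i\le i_n$. Between atoms $i-1$ and $i$, the level is within a factor $1\pm1/n$ of $f_0(x_i)$.

These levels are decreasing, and the corresponding weights exceed $n^{-20}$. All cells have length $o(1)$ in the variable $x$. Hence $f_\Gamma/f_0\to1$ uniformly on $R$, $|\Gamma|\to1$, and $\mathcal W\subset\mathcal G_n$.

By (2.4), the $j$th bulk atom contributes to $\Pi^*(\mathcal W)$ a factor of at least

$$c\,n^{-1/3}\omega^{-8}\,\frac{\inf h(\theta_j)}{\Delta_j+\Delta_{j+1}},$$

where the infimum is over its allowed locations. Each of the other $i_n+1$ atoms contributes at least $n^{-C}$. The absence of further large atoms and the condition on $S$ contribute at least $n^{-C}$.

Since $ct_j^*/L\le\theta_j\le C\log n$, condition (A2) gives $-\log h(\theta_j)\le C\log\omega+CL/t_j^*$. By Jensen's inequality, $\sum_j\log(\Delta_j+\Delta_{j+1})=O(L\omega^{-1}\log\omega)$. The bound on $\sum_j1/t_j^*$ now yields

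$$\log\Pi^*(\mathcal W)\ge-\lambda k-o(L).$$

On $\mathcal W$ we have $|r|\le Cn^{-1/4}$ to the left of the bulk, and $|r|\le C\omega n^{-1/6}$ on $[b_n,c_n]$. Thus $\mathcal D_e=\tilde O(n^{1/6})$. Also,

$$\|g-S_{\mathbf t^*}\|^2\le CL\omega^{-8}+C\omega^{-4}\sum_j\Delta_j^2\le CL\omega^{-3},\qquad\|S_{\mathbf t^*}\|^2\le C\omega^2L.$$

Hence $\|g\|^2=\|S_{\mathbf t^*}\|^2+o(L)$. By (2.6), $\mathcal D=O(\omega^2L)$, so $\mathcal W\subset\mathcal F_n$. Lemmas 2.4 and 2.5(ii) give, uniformly on $\mathcal W$,

$$l_u\ge sN(\mathbf t^*)-\tfrac12\|S_{\mathbf t^*}\|^2-O_P(L).$$

Together with (2.7), this shows that

$$\log\int_{\mathcal G_n}e^{l_u}d\Pi^*\ge-\omega^2L/8+sN(\mathbf t^*)-\mathcal E(\mathbf t^*)-O_P(L).$$

Proposition 2.6 completes the proof of the theorem.

**Proof of (2.8).** Take $u=0$, $\epsilon=1/4$ and $A=\mathcal F_n\setminus\mathcal T$ in (B.1). On $A$,

$$N(\mathbf t)-\tfrac34\mathcal U\le\tfrac12M(2)-\tfrac14C_2\zeta_n.$$

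Add the negligible contribution of $\mathcal F_n^c$, divide by the lower bound just obtained, and choose $C_2$ large. □
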